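\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\myin}{\mathtt{in}}
\newcommand{\myout}{\mathtt{out}}
\newcommand{\myundec}{\mathtt{undec}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\eps}{\varepsilon}

\title{Near-Optimal Group Argument Evaluation\\ with Bounded Gains from Lying}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In group argument evaluation, each agent submits a complete labeling of an argumentation framework and wants the collective labeling to be close to her own. The standard operators can be manipulated under such distance based preferences. We ask how much a lie must be allowed to gain if the outcome is to be socially good. For every $\eps\in(0,1]$, every framework, every metric shared by the agents and every number of agents, we construct a deterministic anonymous operator with two properties. Its total distance to the agents is at most $1+\eps$ times the minimum. Moreover, no agent or coalition can, by lying, reduce the distances of all its members by more than a factor $O(\eps^{-12})$. This factor depends neither on the framework nor on the number of agents, and the result holds in every finite metric space. Optimality has to be relaxed: for any fixed number $n\ge2$ of agents, there are frameworks on which every anonymous Pareto optimal operator allows gains linear in the number of arguments. If Pareto optimality is required only up to $\eps$ times the largest disagreement between agents, the best factor for anonymous operators is $\Theta(1/\eps)$. Our operators give up compatibility, and they enumerate all complete labelings.
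\end{abstract}

\section{Introduction}

An argumentation framework \cite{dung} lists arguments and the defeats between them. A coherent position on it is a \emph{complete labeling} \cite{caminada}, which marks each argument as accepted ($\myin$), rejected ($\myout$) or undecided ($\myundec$). A framework may have many complete labelings, so a group needs an operator that turns the positions of its members into a common one.

Caminada and Pigozzi \cite{cp} proposed the skeptical, credulous and super credulous operators. These are \emph{compatible}: they never accept what a member rejects, or reject what a member accepts. Awad et al.\ \cite{awad} examined them for agents who prefer outcomes close to their own labeling. Under each of four numerical distances, all three operators can be manipulated. The skeptical operator is Pareto optimal among the admissible labelings that are no more committed than any member's, and lies against it help the other agents too. The following example, which enlarges one of theirs, shows how much can nevertheless be at stake.

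\begin{example}[A Collapsed Bridge]\label{ex}
One argument blames a collapse on corrosion ($A$) and another on overloading ($B$). They defeat each other. Both defeat the argument that it was sabotage ($C$), which in turn defeats $p$ insurance claims $E_1,\dots,E_p$. One inspector accepts $A$ and the other accepts $B$. Both reject $C$ and accept every claim.

All three operators leave every argument undecided, so each inspector disagrees with the outcome on $p+3$ arguments. By copying her colleague, she would disagree with it on only two.
\end{example}

One cannot expect to remove both the loss to the group and the incentive to lie. For agents on a long cycle, every deterministic strategy proof rule that can select every point is nearly dictatorial, and its total distance can exceed the optimum by a factor linear in the number of agents \cite{dfmn}; see also \cite{sv,afpt}. This suggests quantitative versions of the questions in \cite{awad}, asked of all operators:
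\begin{enumerate}
\item Can an operator that treats agents equally be socially optimal and keep the gain from lying bounded, however large the framework and the group are?
\item If not, how much optimality must be given up?
\end{enumerate}
We measure the gain by the factor by which a lie reduces the liar's distance to the outcome.

We make three contributions. The first and main one is that \emph{an arbitrarily small loss of optimality suffices}. Our \emph{discounted median operator} is deterministic and anonymous, comes within a factor $1+\eps$ of the least total distance, and limits gains to $O(\eps^{-12})$, even for coalitions (Theorems \ref{thm.opt} and \ref{thm.main}). The proof uses only that the labelings form a finite metric space. It therefore also covers judgment aggregation under the Hamming distance, rank aggregation under the Kemeny distance, and the location of a facility on the vertices of a connected graph.

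Second, we answer the first question negatively. For each $n\ge2$ and each of the four distances of \cite{awad}, anonymity and exact Pareto optimality force gains linear in the number of arguments on some frameworks (Theorem \ref{thm.lower}).

Third, we determine the trade-off between approximate Pareto optimality and manipulation up to a constant. If Pareto improvements of up to $\eps$ times the largest disagreement are tolerated, the least gain that anonymous operators can guarantee is between $1/\eps$ and $128/\eps$ (Corollary \ref{cor.tight}).

Proofs of the theorems are in the Appendix.

\section{Preliminaries}

\subsection{Abstract Argumentation Frameworks}

\begin{definition}[Frameworks and labelings \cite{dung,caminada}]
An \emph{argumentation framework} is a finite set of arguments with a binary defeat relation. A \emph{labeling} assigns $\myin$, $\myout$ or $\myundec$ to each argument. It is \emph{admissible} if every $\myin$ argument has only $\myout$ defeaters and every $\myout$ argument has an $\myin$ defeater. It is \emph{complete} if the converses of these two conditions hold as well.
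\end{definition}

We write $X$ for the set of complete labelings, and $x,y,z,v$ for its elements.

\subsection{Aggregation Operators}

There are $n$ agents. A \emph{profile} is a list $P=(x_1,\dots,x_n)\in X^n$. Profiles are sets in \cite{cp,awad}; we use lists because total distance depends on multiplicities.

\begin{definition}[Operator]
An \emph{operator} is a function $f:X^n\to X$. It is \emph{anonymous} if permuting the agents never changes the outcome, and \emph{unanimous} if $f(x,\dots,x)=x$ for all $x$. It is \emph{compatible} if no argument is ever $\myin$ for the outcome and $\myout$ for an agent, or the other way round.
\end{definition}

\subsection{Distance Measures}

Encode $\myin,\myundec,\myout$ as $1,0,-1$. The \emph{Hamming distance} between $x$ and $y$ counts the arguments $A$ with $x(A)\ne y(A)$. The \emph{IUO Hamming distance} is $\sum_A|x(A)-y(A)|$. Two arguments belong to the same \emph{issue} \cite{booth} if their codes are equal in all complete labelings, or opposite in all of them. The \emph{Issue-wise} and \emph{IUO Issue-wise distances} are defined like the first two, using one argument from each issue.

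These are the four distances of \cite{awad}, and each is a metric on $X$. Unless we say otherwise, $d$ is an arbitrary metric on $X$, and $X$ may be any nonempty finite set.

\subsection{Preferences}

Agent $i$ prefers outcomes $y$ with smaller $d(x_i,y)$. The \emph{social cost} of $y$, its minimum, and the \emph{largest disagreement} in $P$ are
\[
\SC_P(y)=\sum_i d(x_i,y),\qquad \OPT(P)=\min_{y\in X}\SC_P(y),\qquad D(P)=\max_{i,j}d(x_i,x_j).
\]
We write $a^+=\max\{a,0\}$.

\section{Pareto Optimality and Social Cost}

We consider two relaxations of optimality. Both compare the outcome with all complete labelings, whether compatible or not.

\begin{definition}[$\eps$-optimality]
An operator $f$ is \emph{$\eps$-optimal} if $\SC_P(f(P))\le(1+\eps)\OPT(P)$ for all $P$.
\end{definition}

\begin{definition}[$\eps$-Pareto optimality]
An operator $f$ is \emph{$\eps$-Pareto optimal} if, for all $P$, no labeling that is at least as close as $f(P)$ to every agent is closer to some agent by more than $\eps D(P)$.
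\end{definition}

For $\eps=0$ the second notion is Pareto optimality. Each notion implies unanimity. In the rest of this section we fix $\eps\in(0,1]$ and give one operator for each.

\subsection{Ordering the Labelings}

Both operators use the farthest-first order of Gonzalez \cite{gonzalez}, fixed before any labeling is submitted. Start with any labeling, and repeatedly append one that is farthest from the set of those already listed. The \emph{weight} $w(y)$ is the distance from $y$ to the nearest earlier labeling. The first labeling has weight $\infty$.

For $r>0$, let $\pi_r(x)$ be the labeling nearest to $x$ among those of weight at least $r$, with ties broken by the order. We think of $\pi_r(x)$ as $x$ rounded to precision $r$.

\subsection{The Discounted Median Operator}

Minimizing social cost exactly is fragile. When two distant labelings nearly tie, an agent close to one of them can decide the outcome by a tiny lie. Rounding the reports would prevent this. However, the precision must depend on the profile, and then the agents can manipulate the precision. Our operator therefore determines a separate scale for each candidate. Put
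\[
k=\lceil 10/\eps\rceil+4,\quad q=\left\lceil\left(\tfrac12+\tfrac1k\right)n\right\rceil,\quad m=10k^2,\quad M=20k^3,\quad \sigma=\frac1{1260k^4}.
\]

\begin{definition}[Recorded distance]
At scale $t>0$, the \emph{recorded distance} from a report $x$ to a candidate $y$ is
\[
e_t(x,y)=\begin{cases}0&\text{if } d(x,y)<\sigma^2t,\\ t+d(\pi_{\sigma t}(x),y)&\text{otherwise.}\end{cases}
\]
\end{definition}

\begin{definition}[Certificate]
A \emph{certificate} for $y$ at $P$ is a pair $(t,S)$ of one of two kinds:
\begin{itemize}
\item (trivial) $t=w(y)<\infty$ and $S=\emptyset$;
\item (proper) $t=2^j$ for some $j\in\mathbb Z$, and $S$ is a set of $q$ agents with $0<e_t(x_i,y)\le Mt$ for all $i\in S$.
\end{itemize}
Its \emph{value} is
\begin{equation}\label{eq.V}
V_P(y;t,S)=\sum_{i=1}^n e_t(x_i,y)\;-\;4nt\;-\;2\sum_{i\in S}\bigl(e_t(x_i,y)-mt\bigr)^+ .
\end{equation}
\end{definition}

The members of a proper certificate satisfy $\sigma^2t\le d(x_i,y)\le Mt$, so there are only finitely many certificates.

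\begin{definition}[Discounted median operator]
Let $\score_P(y)$ be the largest value of a certificate for $y$ at $P$, or $-\infty$ if there is none. The \emph{discounted median operator} returns the labeling of least score, with ties broken by the order.
\end{definition}

The three terms of \eqref{eq.V} have separate roles. The first is a rounded social cost. It treats an agent very near $y$ as if she were at $y$, and adds a surcharge $t$ to every other report, which outweighs any profit from rounding errors. The second is a discount that favors labelings of large weight, so that winners survive the rounding. It is limited by the weight of $y$, and by the scale at which a supermajority surrounds $y$. The third term concerns an agent who lies in order to give a rival a certificate of small scale. If that scale is too small to reach her true position, this term makes the rival beat the labeling she was aiming for.

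The discounts cost the group very little.

\begin{theorem}\label{thm.opt}
The discounted median operator is anonymous and $\eps$-optimal.
\end{theorem}

\subsection{The Veto Operator}

If only approximate Pareto optimality is wanted, a simpler operator will do. Like the skeptical operator, it gives every agent a veto and depends only on the set of submitted labelings. Put $\lambda=\eps/16$.

\begin{definition}[Veto operator]
Agent $i$ \emph{vetoes} $y$ if some $z$ earlier than $y$ has $d(x_i,z)\le\lambda\, d(x_i,y)$. A labeling $y$ is \emph{nominated} if $\min_i d(x_i,y)\le4\lambda\max_i d(x_i,y)$. The \emph{veto operator} returns the last nominated labeling that nobody vetoes.
\end{definition}

\begin{theorem}\label{thm.pareto}
The veto operator is well defined, anonymous and $\eps$-Pareto optimal.
\end{theorem}

\section{Strategy Proofness}

\begin{definition}[Gain]
An operator $f$ has \emph{coalition gain at most $C$} if the following holds. Whenever $P=(x_1,\dots,x_n)$ and $P'$ agree outside a nonempty set $K$ of agents, some $i\in K$ has
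\[
d(x_i,f(P))\le C\, d(x_i,f(P')).
\]
It has \emph{individual gain at most $C$} if this holds whenever $|K|=1$.
\end{definition}

Strategy proofness means individual gain at most $1$. Our upper bounds are for coalitions, and our lower bounds need only one liar. We first record why compatibility has to go.

\begin{observation}\label{obs}
In Example \ref{ex}, under the Hamming distance, every compatible unanimous operator has social cost $(p+3)\OPT$ and individual gain at least $(p+3)/2$. This remains true if admissible outcomes are allowed. Indeed, compatibility forces $A$ and $B$ to be $\myundec$, and admissibility then forces all other arguments to be $\myundec$. The two inspectors are at distance $2$, and either can obtain the other's labeling by reporting it.
\end{observation}

\subsection{Bounded Gains}

The following is our main result. A coalition can move the outcome to a labeling close to all its members only if the truthful outcome was comparably close.

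\begin{theorem}\label{thm.main}
Let $f$ be the discounted median operator, on any finite metric space and for any $n$. If $P=(x_1,\dots,x_n)$ and $P'$ agree outside a nonempty set $K$, then
\[
d(f(P),f(P'))\le\frac1{6\sigma^3}\,\max_{i\in K}d(x_i,f(P')).
\]
Hence $f$ has coalition gain at most $\sigma^{-3}=O(\eps^{-12})$.
\end{theorem}

The veto operator has a much smaller gain.

\begin{theorem}\label{thm.veto}
On any finite metric space and for any $n$, the veto operator has coalition gain at most $128/\eps$.
\end{theorem}

\subsection{Unavoidable Gains}

Both bounds grow as $\eps$ tends to $0$, and this cannot be avoided.

\begin{theorem}\label{thm.lower}
Let $n,\ell\ge2$ be integers, let $0\le\eps<1$, and let $d$ be one of the four distances of Section 2.3. Put $\Gamma=\dfrac{\ell+1}{\eps(\ell+1)+2}$.
\begin{enumerate}
\item[(a)] There is a framework with at most $14n\ell$ arguments on which every anonymous $\eps$-Pareto optimal operator has individual gain at least $\Gamma$.
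\item[(b)] If $n$ is even, there is a framework with at most $28\ell$ arguments on which every anonymous $\eps$-optimal operator has individual gain at least $\Gamma$.
\end{enumerate}
\end{theorem}

For $\eps=0$ we have $\Gamma=(\ell+1)/2$, so exact Pareto optimality forces gains linear in the number of arguments. For $\eps>0$ we let $\ell$ tend to infinity and use Theorems \ref{thm.pareto} and \ref{thm.veto}.

\begin{corollary}\label{cor.tight}
Fix $n\ge2$, $0<\eps<1$ and one of the four distances. The least gain, individual or coalition, that anonymous $\eps$-Pareto optimal operators can guarantee on all frameworks lies between $1/\eps$ and $128/\eps$.
\end{corollary}

Table \ref{tab} collects these results.

\begin{table}[htbp]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
\textbf{Requirement} & \textbf{Lower bound} & \textbf{Upper bound}\\\hline
Pareto optimal & unbounded (Thm.~\ref{thm.lower}) & none\\\hline
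$\eps$-Pareto optimal & $1/\eps$ (Thm.~\ref{thm.lower}) & $128/\eps$ (Thms.~\ref{thm.pareto}, \ref{thm.veto})\\\hline
$\eps$-optimal & $1/\eps$ for even $n$ (Thm.~\ref{thm.lower}) & $O(\eps^{-12})$ (Thms.~\ref{thm.opt}, \ref{thm.main})\\\hline
\end{tabular}
\caption{The least gain that anonymous operators can guarantee on all frameworks, for $n\ge2$ and $0<\eps<1$.}\label{tab}
\end{table}

\subsection{Heterogeneous Preferences}

Suppose that the operator is built from $d$, while agent $i$ uses her own distance $d_i$ with $d\le d_i\le2d$. Then $d(x_i,y)\le C\,d(x_i,z)$ implies $d_i(x_i,y)\le2C\,d_i(x_i,z)$. Each IUO distance is related in this way to its plain counterpart.

\begin{corollary}
Let the operators be built from the Hamming (resp.\ Issue-wise) distance, and let each agent use either that distance or its IUO version. Then the gain bounds of Theorems \ref{thm.main} and \ref{thm.veto} hold with an extra factor $2$.
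\end{corollary}

\section{Discussion and Future Work}

For anonymous operators under distance based preferences, exact optimality permits no uniform bound on the gain from lying, while every fixed tolerance permits one. The price is compatibility, which by Observation \ref{obs} is at odds with both goals. We also make no claim that the remaining lies are benevolent in the sense of \cite{awad}.

Exact strategy proofness in judgment aggregation was studied by Dietrich and List \cite{dl}. Dokow and Falik \cite{df} showed that minimizing total Hamming distance, with consistent tie-breaking, excludes lies that gain on some issue and lose on none. The last step in our proof of Theorem \ref{thm.main} is the standard comparison of two optima that underlies such results. In general metric spaces, choosing a random agent's report is strategy proof and has expected social cost at most $2-2/n$ times the optimum \cite{afpt}, but it needs a lottery.

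Measuring manipulation by a ratio follows work on incentive ratios in markets \cite{cdz}. The closest result we know is that of Fullerton, Hu and Plaxton \cite{fhp}, who obtain constant approximation and constant gain for two facilities placed in the plane, with agents on a line. Lederer \cite{lederer} proves an impossibility theorem for strategy proof rank aggregation, and shows that several classes of rules have incentive ratios that are unbounded or grow with the number of alternatives. His ratio compares numbers of agreements and ours compares distances, so the bounds do not transfer. We know of no earlier rule for general metric spaces that combines a $1+\eps$ approximation with a gain depending only on $\eps$. As for our other tools, the veto condition relaxes the least-element lists of Cohen \cite{cohen}, and the proof of Theorem \ref{thm.lower} passes through a form of impartial selection \cite{hm}.

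Two questions remain. For social cost, the right exponent of $1/\eps$ lies between $1$ and $12$, and we have not determined it. Our constant is far too large to matter on small frameworks. Also, both operators enumerate the complete labelings, of which there may be exponentially many. It would be useful to know on which frameworks the same guarantees can be reached in polynomial time.

\clearpage
\appendix
\section*{Appendix}

\section{General Lemmas}

\begin{lemma}\label{lem.order}
\begin{enumerate}
\item[(a)] If $y\ne z$, then $\min\{w(y),w(z)\}\le d(y,z)$.
\item[(b)] If $z$ is not first, every labeling is within $w(z)$ of a labeling earlier than $z$.
\item[(c)] $d(x,\pi_r(x))<r$.
\item[(d)] If $w(z)\ge r$ and $d(x,z)<r/2$, then $\pi_r(x)=z$.
\end{enumerate}
\end{lemma}
\begin{proof}
The later of $y$ and $z$ has weight at most $d(y,z)$, which is (a). Part (b) holds because $z$ was chosen farthest from the earlier labelings. Weights do not increase along the order, so the labelings of weight at least $r$ form an initial segment. If this segment is all of $X$, then (c) is trivial. Otherwise apply (b) to the first labeling outside it. In (d), every other labeling of weight at least $r$ is at distance at least $r$ from $z$ by (a), and so more than $r/2$ from $x$.
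\end{proof}

\begin{lemma}\label{lem.maj}
For every set $S$ of agents and all $y,z$,
\[
\SC_P(y)-\SC_P(z)\le2\sum_{i\in S}d(x_i,y)+(n-2|S|)\,d(y,z).
\]
If $|S|=q$, then $n-2|S|\le-2n/k$.
\end{lemma}
\begin{proof}
By the triangle inequality, $d(x_i,y)-d(x_i,z)$ is at most $2d(x_i,y)-d(y,z)$, and also at most $d(y,z)$. Use the first bound for $i\in S$ and the second for $i\notin S$. The last claim follows from the definition of $q$.
\end{proof}

The remaining lemmas concern the discounted median operator. Note that $k\ge14$ and $q\le n$. By Lemma \ref{lem.order}(c),
\begin{equation}\label{eq.e}
d(x,y)-t\le e_t(x,y)\le d(x,y)+2t,\qquad\text{and}\qquad e_t(x,y)\ge d(x,y)+\tfrac t2\ \text{ if } e_t(x,y)>0.
\end{equation}
In particular, the members of a certificate $(t,S)$ for $y$ are within $Mt$ of $y$.

Call the outcome at $P$ the \emph{winner}, and call a certificate \emph{best} if it attains the score. Only the first labeling can lack a certificate, and in that case it wins. Thus every labeling other than the winner has a best certificate. Define the \emph{discount} $b_P(y)=\SC_P(y)-\score_P(y)$.

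\begin{lemma}\label{lem.disc}
\begin{enumerate}
\item[(a)] $b_P(y)>0$. If $(t,S)$ is a best certificate for $y$, then
\[
b_P(y)\ge2nt+2\sum_{i\in S}(d(x_i,y)-mt)^+.
\]
\item[(b)] $b_P(y)\le5n\,w(y)$.
\item[(c)] If $s>0$ and $q$ agents satisfy $2\sigma^2s\le d(x_i,y)\le9k^2s$, then $b_P(y)\le10ns$.
\end{enumerate}
\end{lemma}
\begin{proof}
If there is no certificate, then $b_P(y)=\infty$. Otherwise (a) follows from \eqref{eq.V} and \eqref{eq.e}. They also show that any certificate $(t,S)$ for which the last sum in \eqref{eq.V} vanishes gives $b_P(y)\le5nt$. The trivial certificate yields (b).

For (c), take a power of two $t\in[s,2s)$. Each of the $q$ agents has $d(x_i,y)>\sigma^2t$, so $0<e_t(x_i,y)\le9k^2t+2t\le mt$. These agents form a proper certificate whose last sum vanishes.
\end{proof}

The next two lemmas say that the winner is near every concentrated supermajority, and that a labeling of small weight can win only if there is such a supermajority.

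\begin{lemma}\label{lem.loc}
If $q$ agents are within $\rho\ge0$ of a labeling $v$, then the winner $y$ has $d(y,v)\le2k\rho$.
\end{lemma}
\begin{proof}
Suppose that $\Delta=d(y,v)>2k\rho$. The distances from these agents to $y$ lie in $[\Delta/2,2\Delta]$. Lemma \ref{lem.disc}(c) with $s=\Delta/(10k)$ gives $b_P(y)\le n\Delta/k$. By Lemma \ref{lem.maj},
\[
\score_P(v)\le\SC_P(v)\le\SC_P(y)+2n\rho-\frac{2n\Delta}k<\SC_P(y)-\frac{n\Delta}k\le\score_P(y).
\]
So $y$ is not the winner, a contradiction.
\end{proof}

\begin{lemma}\label{lem.fine}
If $y$ is the winner, then $q$ agents are within $105k^3w(y)$ of $y$.
\end{lemma}
\begin{proof}
We may assume $w(y)<\infty$. Put $r=5w(y)$ and $v=\pi_r(y)$. Then $w(v)\ge r$, so $v\ne y$, and $d(v,y)<r$. From $\score_P(v)\ge\score_P(y)$ and Lemma \ref{lem.disc}(b) we get
\[
b_P(v)\le b_P(y)+n\,d(v,y)<2nr.
\]
By Lemma \ref{lem.disc}(a), a best certificate $(t,S)$ for $v$ has $t<r\le w(v)$. It is therefore proper. Its $q$ members are within $Mr$ of $v$, hence within $(M+1)r\le105k^3w(y)$ of $y$.
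\end{proof}

\section{Pareto Optimality and Social Cost}

\begin{proof}[Proof of Theorem \ref{thm.opt}]
Anonymity is clear. Let $y$ be the winner, let $v$ minimize social cost, and put $a=\OPT(P)/n$. If $a=0$, then Lemma \ref{lem.loc} gives $y=v$. Assume $a>0$.

By Markov's inequality, more than $3n/4$ agents, and so at least $q$, are within $4a$ of $v$. Lemma \ref{lem.loc} gives $d(y,v)\le8ka$. Likewise, more than $(1-1/k)n$ agents are within $ka$ of $v$. With $s=a/k$, these agents are within $9ka=9k^2s$ of $y$.

If $q$ of them are at distance at least $2\sigma^2s$ from $y$, then by Lemma \ref{lem.disc}(a) and (c),
\[
\SC_P(y)=\score_P(y)+b_P(y)\le\score_P(v)+10ns\le(1+10/k)\OPT(P).
\]
Otherwise, since $q-1<(1/2+1/k)n$, more than $(1/2-2/k)n$ agents are within $s$ of $y$. Apply Lemma \ref{lem.maj} to them, and use $n\,d(y,v)\le\SC_P(y)+\OPT(P)$:
\[
\SC_P(y)-\OPT(P)\le2ns+\frac{4n}k\,d(y,v)\le\frac6k\OPT(P)+\frac4k\SC_P(y).
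\]
In both cases $\SC_P(y)\le\bigl(1+\frac{10}{k-4}\bigr)\OPT(P)\le(1+\eps)\OPT(P)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.pareto}]
Anonymity is clear. Write $D=D(P)$, and note that $\max_id(x_i,v)\ge D/2$ for every $v$.

Let $v$ be the earliest labeling within $2\lambda D$ of some agent. It is nominated. Every agent is within $D+2\lambda D\le2D$ of $v$, so a veto would require an earlier labeling within $2\lambda D$ of an agent. There is none, so the operator is well defined.

Let $y$ be the outcome and $\mu=\min_id(x_i,y)$. Nomination gives $\mu\le4\lambda(\mu+D)$, and hence
\begin{equation}\label{eq.mu}
\mu\le8\lambda D=\eps D/2.
\end{equation}
If $z$ is at least as close as $y$ to an agent attaining $\mu$, then $d(y,z)\le2\mu\le\eps D$. So $z$ is not closer to any agent by more than $\eps D$.
\end{proof}

\section{Strategy Proofness}

\begin{proof}[Proof of Theorem \ref{thm.main}]
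Write $P'=(x'_1,\dots,x'_n)$, and put
\[
y=f(P),\qquad z=f(P'),\qquad\Delta=d(y,z),\qquad\delta=\max_{i\in K}d(x_i,z).
\]
Suppose, for a contradiction, that $\delta<6\sigma^3\Delta$. In particular $y\ne z$. Let $(t,S)$ be a best certificate for $y$ at $P'$, and let $(\tau,T)$ be a best certificate for $z$ at $P$. Thus each certificate is chosen at the profile where its labeling loses. We will carry both over to the other profile.

\medskip\noindent\emph{Step 1: $w(y)\ge6\sigma\Delta$ and $w(z)\ge6\sigma\Delta$.}
By Lemma \ref{lem.fine}, $q$ reports in $P'$ are within $105k^3w(z)$ of $z$. In $P$, the same agents are within $\max\{\delta,105k^3w(z)\}$ of $z$. Since $2k\delta<\Delta$, Lemma \ref{lem.loc} at $P$ gives $\Delta\le210k^4w(z)=w(z)/(6\sigma)$.

Similarly, $q$ agents in $P$ are within $\rho=105k^3w(y)$ of $y$. If none of them is in $K$, then Lemma \ref{lem.loc} at $P'$ gives $\Delta\le2k\rho$. If one is in $K$, then $\Delta\le\rho+\delta$, and so $\Delta\le2\rho$. Either way, $\Delta\le w(y)/(6\sigma)$.

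\medskip\noindent\emph{Step 2: $t$ and $\tau$ lie in $[6\sigma\Delta,3\Delta]$.}
If $(t,S)$ is trivial, the lower bound on $t$ is Step 1. If it is proper, then Lemma \ref{lem.loc} at $P'$ gives $\Delta\le2kMt\le t/(6\sigma)$.

For the upper bound, recall that $w(y)\le\Delta$ or $w(z)\le\Delta$. In the first case, $b_{P'}(y)\le5n\Delta$ by Lemma \ref{lem.disc}(b). In the second, since $z$ wins at $P'$, we have $b_{P'}(y)\le b_{P'}(z)+n\Delta\le6n\Delta$. Lemma \ref{lem.disc}(a) now gives $t\le3\Delta$.

The same argument, with $y,P'$ and $z,P$ exchanged, applies to $\tau$. We deduce
\begin{equation}\label{eq.scales}
\sigma t\le\tau/2,\qquad\sigma\tau\le t/2,\qquad\sigma t\le w(z).
\end{equation}

\medskip\noindent\emph{Step 3: reports near $z$ are all recorded alike.}
We claim that, for every $x\in X$,
\begin{equation}\label{eq.alike}
e_\tau(x,z)=0\quad\Longrightarrow\quad e_t(x,y)=t+\Delta.
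\end{equation}
The hypothesis and \eqref{eq.scales} give $d(x,z)<\sigma^2\tau\le\sigma t/2$, so $\pi_{\sigma t}(x)=z$ by Lemma \ref{lem.order}(d). Also $d(x,y)\ge\Delta-3\sigma^2\Delta\ge\sigma^2t$. This proves \eqref{eq.alike}. Since $\delta<6\sigma^3\Delta\le\sigma^2\tau$, it follows that
\begin{equation}\label{eq.K}
e_\tau(x_i,z)=0\quad\text{and}\quad e_t(x_i,y)=t+\Delta\qquad\text{for all }i\in K.
\end{equation}
In particular $T\cap K=\emptyset$, so $(\tau,T)$ is also a certificate for $z$ at $P'$.

\medskip\noindent\emph{Step 4: $(t,S)$ is also a certificate for $y$ at $P$.}
This is clear if it is trivial. If it is proper, then by \eqref{eq.K} it suffices to show $t+\Delta\le Mt$. Suppose instead that $(M-1)t<\Delta$.

Let $i\in S$. Since $0<e_t(x'_i,y)\le Mt<t+\Delta$, we have $\pi_{\sigma t}(x'_i)\ne z$. By Lemma \ref{lem.order}(d),
\[
3\sigma^2\Delta\le\sigma t/2\le d(x'_i,z)\le Mt+\Delta\le3\Delta.
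\]
Lemma \ref{lem.disc}(c) with $s=\Delta/(10k)$ therefore gives $\score_{P'}(z)\ge\SC_{P'}(z)-n\Delta/k$.

On the other hand, by Lemmas \ref{lem.disc}(a) and \ref{lem.maj},
\begin{align*}
\score_{P'}(y)&\le\SC_{P'}(y)-2\sum_{i\in S}d(x'_i,y)+2n(m-1)t\\
&\le\SC_{P'}(z)-\frac{2n\Delta}k+2n(m-1)t\;<\;\SC_{P'}(z)-\frac{n\Delta}k .
\end{align*}
The last inequality uses $2k(m-1)t\le(M-1)t<\Delta$. Thus $y$ beats $z$ at $P'$, which is impossible.

\medskip\noindent\emph{Step 5: the lies do not help $z$ against $y$.}
For $i\notin S$ put $\phi_i(a)=a$, and for $i\in S$ put $\phi_i(a)=a-2(a-mt)^+$. Each $\phi_i$ is $1$-Lipschitz, and $V_P(y;t,S)=\sum_i\phi_i(e_t(x_i,y))-4nt$. The same formula holds at $P'$. We claim that
\begin{equation}\label{eq.agent}
\phi_i(e_t(x'_i,y))-\phi_i(t+\Delta)\le e_\tau(x'_i,z)\qquad\text{for all }i\in K.
\end{equation}
If $e_\tau(x'_i,z)=0$, both sides vanish by \eqref{eq.alike}. If $e_t(x'_i,y)=0$, then $i\notin S$ and the left side is negative. Otherwise both recorded distances are positive, and by \eqref{eq.scales} and \eqref{eq.e} the left side is at most
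\[
\bigl|d(\pi_{\sigma t}(x'_i),y)-d(z,y)\bigr|\le d(x'_i,z)+\sigma t\le d(x'_i,z)+\tau/2\le e_\tau(x'_i,z).
\]

Sum \eqref{eq.agent} over $K$. By \eqref{eq.K} and $T\cap K=\emptyset$, we get
\[
V_{P'}(y;t,S)-V_P(y;t,S)\le V_{P'}(z;\tau,T)-V_P(z;\tau,T).
\]
Here $V_{P'}(y;t,S)=\score_{P'}(y)$ and $V_P(z;\tau,T)=\score_P(z)$. By Steps 3 and 4, the other two values are at most the corresponding scores. Hence
\[
0\le\score_{P'}(y)-\score_{P'}(z)\le\score_P(y)-\score_P(z)\le0.
\]
So $y$ and $z$ tie at both profiles. The fixed order cannot prefer $y$ at one and $z$ at the other. This contradiction shows $\Delta\le\delta/(6\sigma^3)$.

Finally, a member $i\in K$ attaining $\delta$ has $d(x_i,y)\le\delta+\Delta\le\sigma^{-3}d(x_i,z)$. Since $k\le15/\eps$, we have $\sigma^{-3}=O(\eps^{-12})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.veto}]
Let $P$ and $P'$ agree outside $K$, and let their outcomes be $y$ and $z$. We may assume $y\ne z$. Let $j\in K$ attain $\delta=\max_{i\in K}d(x_i,z)$, and write $D=D(P)$. We show $d(x_j,y)\le8\delta/\lambda=128\delta/\eps$.

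If $z$ is earlier than $y$, then $\delta>\lambda\,d(x_j,y)$, because $j$ does not veto $y$. So let $z$ be later than $y$. By \eqref{eq.mu} we have $d(x_j,y)\le2D$, and it suffices to show $D\le4\delta/\lambda$. At $P$, the labeling $z$ is either not nominated or vetoed.

If it is not nominated, then $\delta>4\lambda\max_id(x_i,z)\ge2\lambda D$.

If it is vetoed, the veto comes from a member of $K$, since nobody vetoes $z$ at $P'$. Some labeling earlier than $z$ is then within $(1+\lambda)\delta$ of $z$, so $w(z)\le2\delta$. An agent $i\notin K$ does not veto $z$, so $\lambda\,d(x_i,z)<w(z)$ by Lemma \ref{lem.order}(b). Hence all agents in $P$ are within $2\delta/\lambda$ of $z$, and $D\le4\delta/\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.lower}]
Split the agents into $g$ groups of equal size, with $g=n$ in (a) and $g=2$ in (b).

\medskip\noindent\emph{The framework.}
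Take $2g-1$ cycles of $4\ell$ \emph{items} each. They share one block $J$ of $\ell$ consecutive items and are otherwise disjoint. A \emph{window} is a set of $\ell$ consecutive items of a cycle. The \emph{home} of a cycle is the window opposite $J$, which is separated from $J$ by $\ell$ items on either side. A window that meets a home avoids $J$, so it is disjoint from all windows of the other cycles.

The arguments are the items, together with a selector $s_W$ for every window $W$. Distinct selectors defeat each other, and $s_W$ defeats the items outside $W$. The number of arguments is $N=(2g-1)(7\ell-1)+\ell+1$, so $4\ell+4\le N\le14g\ell$.

In a complete labeling, if some $s_W$ is $\myin$, then the items of $W$ are $\myin$ and all remaining arguments are $\myout$. We identify this labeling with $W$. If no selector is $\myin$, then all arguments are $\myundec$; call this labeling $G$. All these labelings are complete.

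Every issue is a single argument. Indeed, there are at least three homes, and an argument is $\myin$ under at most one of them. So any two arguments are both $\myout$ under some home, and are not always opposite. Nor are two distinct arguments always equal. A selector is $\myin$ only under its own window, while an item lies in at least two windows. Each item is the only common element of two windows, one of which therefore separates it from any other given item.

Put $\Lambda=\ell+1$. Divide the distance by $2$, or by $4$ in the IUO cases; this affects neither optimality nor gain. For all four distances we then have
\[
d(W,W')=\Lambda-|W\cap W'|\quad(W\ne W'),\qquad d(W,G)\ge\Lambda.
\]
In particular, consecutive windows of a cycle are at distance $2$.

\medskip\noindent\emph{Scattered profiles.}
Call a profile \emph{scattered} if $g-1$ groups sit at distinct homes, and every member of the remaining, \emph{moving}, group is at one of two consecutive windows $W,W'$ of a further cycle. Agents in different groups are then at distance $\Lambda$. By the remark on windows that meet a home,
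\begin{equation}\label{eq.star}
\text{every labeling is at distance less than $\Lambda$ from members of at most one group.}
\end{equation}
Fix an operator as in the theorem. Say that a group \emph{wins} if the outcome $y$ is within $\eps\Lambda$ of one of its members. Exactly one group wins at each scattered profile. Uniqueness follows from \eqref{eq.star}, and existence is shown as follows.

In (a), by \eqref{eq.star} there is an agent $i$ such that all other agents are at distance at least $\Lambda$ from $y$. Then $x_i$ is at least as close as $y$ to everyone, so $d(x_i,y)\le\eps D(P)=\eps\Lambda$.

In (b), the home of the group that is not moving has social cost $n\Lambda/2$. By \eqref{eq.star}, one group contributes at least $n\Lambda/2$ to $\SC_P(y)$. The other group has average distance at most $\eps\Lambda$ from $y$, so it wins.

\medskip\noindent\emph{Moving a group.}
Suppose that the individual gain is less than $\Gamma=\Lambda/(\eps\Lambda+2)$. Let $Q$ and $Q'$ be scattered profiles that differ only in that one member of the moving group switches between $W$ and $W'$. If this group wins at $Q$, it also wins at $Q'$. Otherwise another group wins at $Q'$, and by \eqref{eq.star} this member is at distance at least $\Lambda$ from the outcome. By reporting as in $Q$, she would reduce her distance to at most $\eps\Lambda+2$, contrary to our assumption.

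Now place the groups at $g$ distinct homes. By anonymity, the home of the winning group depends only on the set of occupied homes. Let $U$ be a set of $g-1$ homes. A group can travel, one member and one step at a time, from any home outside $U$ through $J$ to any other home outside $U$. All profiles on the way are scattered. So whether the group at $H$ wins at $U\cup\{H\}$ does not depend on the home $H\notin U$. If it wins, call $U$ \emph{beaten}.

\medskip\noindent\emph{Counting.}
Let $B$ be the number of beaten sets. Every set of $g$ homes contains exactly one beaten set, and every beaten set lies in $g$ sets of $g$ homes. Hence $gB=\binom{2g-1}{g}$. Two distinct beaten sets cannot share $g-2$ homes, since their union would be a set of $g$ homes containing both. Hence
\[
(g-1)B\le\binom{2g-1}{g-2}=\frac{g-1}{g+1}\binom{2g-1}{g}.
\]
Together these give $1/g\le1/(g+1)$, a contradiction.
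\end{proof}

\end{document}
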